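# Profit Maximization with Higher-Order Diminishing Returns: Algorithms and Query Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The profit of a viral marketing campaign is a non-monotone submodular function of its seed set. Under an endpoint condition, double greedy obtains half of the optimum, and no algorithm making polynomially many value queries does better on all submodular functions. Profit functions, however, often satisfy further sign conditions. We say that a function has order $k$ if its differences of orders $2,\dots,k$ alternate in sign, so that order 2 is submodularity. We show that order 3 already removes the barrier at $1/2$: one round of value queries and polynomial time give a $(0.54-\epsilon)$-approximation. We then prove that the best ratio attainable at order $k$, with one round of polynomially many queries and unrestricted computation, is $1-\Theta(\log^2k/k^2)$. If the endpoint condition fails by $\lambda\le k$ times the optimum, this ratio is $1-\Theta((1+\lambda)\log^2k/k^2)$. No fixed order permits an approximation scheme, even with adaptive queries.

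**Index Terms**—Viral marketing, profit maximization, submodular maximization, higher-order monotonicity, query complexity

## 1 Introduction

Viral marketing in Online Social Networks (OSNs) pays some seed users to start a cascade of adoptions [4]. Tang, Tang and Yuan [1] measure a campaign by its profit $\phi(S)=\beta(S)-c(S)$, the expected benefit of the cascade less the cost of the seeds. They prune the search space to an interval $[A^*,B^*]$ containing every optimal seed set, and then run double greedy [2]. This gives a $1/2$-approximation under the *endpoint condition* $\phi(A^*)+\phi(B^*)\ge0$. The ratio is the best that value queries allow for general submodular functions [3].

The same paper records a finer property of profit: marginal gains decrease at a decreasing rate [1, Proposition 7]. There it serves to compare upper bounds on the optimum, and it plays no part in seed selection. This property is the step after submodularity in a hierarchy of sign conditions that ends at coverage functions. Each level arises from threshold models of diffusion, which in general have no representation by reverse reachable sets and are evaluated by simulation.

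We ask how much each level is worth to an algorithm that can only evaluate profits, and whether it can compensate for a failure of the endpoint condition. We obtain the following results.

- Submodularity and the conclusion of [1, Proposition 7] suffice for a polynomial-time $(0.54-\epsilon)$-approximation under the endpoint condition. The algorithm uses only a value oracle and makes all its queries in one round (Theorem 1).
- At order $k$, one round of polynomially many queries gives the ratio $1-O((1+\lambda)\log^2k/k^2)$, where $\lambda$ measures the violation of the endpoint condition (Theorem 2). This algorithm takes exponential time, which is to be expected because Max-Cut is a special case.
- This loss is optimal for one round, up to a constant factor, for all large $k$ and all $\lambda\le k$ (Theorem 3).
- With any number of rounds, the ratio at order $k$ is at most $1-1/(2^k-k)$ (Theorem 4).

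Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the algorithms, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Related Work

*Profit Maximization.* Besides the approach of [1], there are guarantees that weight benefit and cost separately [10], [12], and guarantees in terms of the return on investment of an optimal solution [11]. These results use no sign condition beyond monotonicity and submodularity.

*Higher-Order Diminishing Returns.* Korula et al. [9] studied order 3 in online welfare maximization, under the name second-order supermodularity. Chen et al. [5] call monotone functions of order $k$ AD-$k$. They conjectured that the spread in the general threshold model is AD-$k$ whenever the local threshold functions are. Mossel and Roch [7] had proved the case $k=2$, and Chen [6] recently proved the full conjecture. A threshold model is a triggering model only if its local functions have every order [8]. For example, consider a user with more than $k$ friends who adopts with probability $1-1/k$ after one friend does, and surely after two. This local function has order $k$ but not $k+1$.

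*Unconstrained Submodular Maximization.* Feige et al. [3] proved the $1/2$ barrier and gave a non-adaptive $(1/3-\epsilon)$-approximation; see [13] for recent work on non-adaptive algorithms. Buchbinder et al. [2] attained $1/2$ adaptively. Semidefinite programming does better on cut functions [14], and we use the rounding of Raghavendra and Tan [15]. To our knowledge, no ratio above $1/2$ was known for the class of all functions of any fixed order, even with unrestricted computation.

*Approximate Inclusion–Exclusion.* Linial and Nisan [17] and Kahn et al. [18] used Chebyshev polynomials to estimate the size of a union from its low-order intersections. The scale $k^2$ in our results comes from the same property of these polynomials. Their setting supplies an underlying set system, and their error depends on the number of sets. A function of finite order need not come from a set system, and our error does not depend on the number of nodes.

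## 3 Problem Formulation

### 3.1 Preliminaries

We maximize a function $f:2^U\to\mathbb R$ on $n$ nodes, given by an exact value oracle. For profit maximization after pruning, take $U=B^*\setminus A^*$ and $f(X)=\phi(A^*\cup X)$. Without pruning, take $U=V$ and $f=\phi$. Table 1 lists the notation.

TABLE 1. Notation

| Notation | Meaning |
|---|---|
| $X^*$, $\mathrm{OPT}$ | a maximizer of $f$ and its value |
| $\Gamma$ | the endpoint gap $2\,\mathrm{OPT}-f(\emptyset)-f(U)$ |
| $Z_t$ | a random set containing each node independently with probability $t$ |
| $F$ | the multilinear extension of $f$ |
| $x_+$ | $\max\{x,0\}$ |

For $I\subseteq U$, let

$$\Delta_If(X)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f\big((X\setminus I)\cup J\big).$$

We say that $f$ has *order $k$* if

$$(-1)^{|I|+1}\Delta_If(X)\ge0\quad\text{for all }X\text{ and all }I\text{ with }2\le|I|\le k.$$

Order 2 is submodularity, and order 3 adds the inequality in [1, Proposition 7]. The order is preserved by subtracting seed costs and by restricting to an interval.

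The partial derivative $\partial_IF$ is an average of values of $\Delta_If$, so it has the same sign. Differentiating $F$ twice in one variable gives zero.

**Proposition 1.** *If $f$ is submodular, its values lie in $[\mathrm{OPT}-\Gamma,\mathrm{OPT}]$, and $\mathbb E f(X\cup Z_\delta)\ge f(X)-\delta\Gamma$ for all $X$ and $\delta\in[0,1]$.*

*Proof.* The first claim follows from $f(X)+f(U\setminus X)\ge f(\emptyset)+f(U)$. The expectation is concave in $\delta$, so it is at least $(1-\delta)f(X)+\delta f(U)$. □

We use the following form of Taylor's theorem several times.

**Proposition 2.** *Let $g$ be smooth on $[0,1]$, with $g^{(j)}\ge0$ for $0\le j\le d+1$. For all $s\in[0,1]$,*

$$\frac{(1-s)^j}{j!}\,g^{(j)}(s)\le g(1)\qquad(0\le j\le d),\tag{1}$$

$$0\le g(s)-\sum_{j=0}^d\frac{s^j}{j!}\,g^{(j)}(0)\le s^d g(1).\tag{2}$$

*Proof.* In the degree-$d$ expansion of $g(1)$ about $s$, all terms and the remainder are non-negative. This gives (1). The middle expression in (2) equals $\int_0^s(s-u)^dg^{(d+1)}(u)\,du/d!$. Since $s-u\le s(1-u)$, it is at most $s^d$ times its value at $s=1$, which is at most $g(1)$. □

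### 3.2 The Query Problem

An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer. It may be randomized, and it need not output a queried set.

We say that $f$ has *deficit at most $\lambda$*, where $\lambda\ge0$, if $\mathrm{OPT}>0$ and

$$f(\emptyset)+f(U)\ge-\lambda\,\mathrm{OPT}.$$

The inequality is equivalent to $\Gamma\le(2+\lambda)\mathrm{OPT}$. The endpoint condition is the case $\lambda=0$. In this notation, randomized double greedy guarantees $\mathrm{OPT}-\Gamma/4$ [1, Proposition 3].

Let $\rho_k(\lambda)$ be the supremum of the expected approximation ratios attainable with polynomially many queries on functions of order $k$ and deficit at most $\lambda$. Here $k$ and $\lambda$ are fixed as $n$ grows, and computation is unrestricted. Let $\rho_k^{\rm na}(\lambda)$ be the same quantity for non-adaptive algorithms. It is known that $\rho_2(0)=1/2$ [2], [3].

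## 4 Seed Selection Algorithms

Both algorithms measure derivatives of $F$ on the diagonal $\{t\mathbf 1\}$ and build from them an explicit substitute for $f$. They select a set using the substitute and then perturb it randomly.

### 4.1 A Polynomial-Time Algorithm for Order 3

Let $p=0.77$ and $q=0.23$. Define node weights and non-negative edge weights by

$$\ell_v=\int_q^p\partial_vF(t\mathbf 1)\,dt,\qquad w_{uv}=-\int_q^p(t-q)\,\partial_{uv}F(t\mathbf 1)\,dt.$$

Write $\ell(X)=\sum_{v\in X}\ell_v$ and $w(X)=\sum_{u\in X,\,v\notin X}w_{uv}$. The next two propositions compare this cut objective with $f$ in both directions.

In their proofs we fix $X$ and put $h(x,y)=F(x\mathbf 1_X+y\mathbf 1_{U\setminus X})$. At order 3, all second partial derivatives of $h$ are non-positive and all third partial derivatives are non-negative. Let

$$P(t)=-h_{xx}(t,t),\qquad K(t)=-h_{xy}(t,t),\qquad N(t)=-h_{yy}(t,t).$$

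Then $\ell(X)=\int_q^ph_x(t,t)\,dt$ and $w(X)=\int_q^p(t-q)K(t)\,dt$.

**Proposition 3.** *If $f$ has order 3, then for every $X$,*

$$F(p\mathbf 1_X+q\mathbf 1_{U\setminus X})\ge F(q\mathbf 1)+\ell(X)+w(X).$$

*Proof.* The function $-h_{xy}$ is non-increasing in each argument. Hence $h_x(t,q)\ge h_x(t,t)+(t-q)K(t)$ for $t\ge q$. Integrate over $[q,p]$. □

The opposite comparison is the main step. It holds even after discounting the cut term, which leaves room for rounding.

**Proposition 4.** *If $f$ has order 3, then for every $X$,*

$$F(q\mathbf 1)+\ell(X)+0.85\,w(X)\ \ge\ 0.54\,f(X)+0.23\big(f(\emptyset)+f(U)\big).\tag{3}$$

*Proof.* Let $E$ be the left side minus the right side. We bound $E$ below by a combination of derivatives of $h$ whose signs are known.

*Step 1: an identity.* Put

$$A(x)=\int_0^xh_x(t,t)\,dt,\qquad B(y)=\int_0^yh_y(t,t)\,dt,\qquad D(t)=h_y(t,t)-h_y(1,t).$$

Then

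$$\begin{aligned}F(q\mathbf 1)+\ell(X)&=f(\emptyset)+A(p)+B(q),\\ f(U)&=f(\emptyset)+A(1)+B(1),\\ f(X)&=f(\emptyset)+A(1)+\textstyle\int_0^1D.\end{aligned}$$

Let $G_c(t)=\min\{c,t\}-ct\ge0$. A smooth $g$ with $g(0)=0$ satisfies $g(c)-cg(1)=-\int_0^1G_c\,g''$. Since $A''=-(P+K)$ and $B''=-(K+N)$, we obtain

$$E=\int_0^1\big[G_p(P+K)+G_q(K+N)\big]+0.85\int_q^p(t-q)K-0.54\int_0^1D.\tag{4}$$

*Step 2: bounding $D$.* We have

$$D(t)=-\int_t^1h_{xy}(x,t)\,dx\le(1-t)K(t),$$

$$-D'(t)=K(t)+N(t)+h_{yy}(1,t)\le K(t)+N(t).$$

We combine these bounds with the weight $\eta(t)=(t-0.5t^2-0.8t^3)_+$. It satisfies $\eta(0)=0$ and $\eta'\le1$, and it is positive exactly on $(0,t_0)$, where $0.77<t_0<0.85$. Since $D(1)=0$, integration by parts gives

$$\int_0^1D=\int_0^1\big[(1-\eta')D-\eta D'\big]\le\int_0^1\big[(1-\eta')(1-t)K+\eta(K+N)\big].$$

Substituting into (4) yields $E\ge\int_0^1(C_P'P+C_K'K+C_N'N)$, where

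$$C_P(t)=\int_0^tG_p,\qquad C_N(t)=\int_0^t(G_q-0.54\,\eta),$$

$$C_K(t)=\int_0^t(G_p+G_q)+0.425\big(\min\{t,p\}-q\big)_+^2-0.54\Big(t-\frac{t^2}2-(1-t)\eta(t)\Big).$$

These three functions vanish at 0. Integrating by parts again, with derivatives of $h$ evaluated at $(t,t)$,

$$\begin{aligned}E\ge{}&C_P(1)P(1)+C_K(1)K(1)+C_N(1)N(1)\\&+\int_0^1\big[C_Ph_{xxx}+(C_P+C_K)h_{xxy}+(C_K+C_N)h_{xyy}+C_Nh_{yyy}\big]\,dt.\end{aligned}\tag{5}$$

*Step 3: the coefficients in (5) are non-negative.* Clearly $C_P\ge0$. Let $z=(t-q)_+$. We use the formula $\int_0^tG_c=\frac12(1-c)t^2-\frac12(t-c)_+^2$ and the bounds

$$z\le t(0.4+0.392t),\qquad z\le t(0.16+0.77t).\tag{6}$$

These bounds hold because $0.392t^2-0.6t+0.23$ and $0.77t^2-0.84t+0.23$ have negative discriminants.

For $t\le t_0$, the first bound in (6) gives

$$C_N=0.115t^2+0.09t^3+0.108t^4-0.5z^2\ge t^2(0.035-0.0668t+0.031t^2).$$

The last quadratic is decreasing on $[0,1]$ and positive at $0.85$. Beyond $t_0$, the function $C_N$ is non-decreasing. So $C_N\ge0$ on $[0,1]$.

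For $t\ge p$, the first two terms of $C_K$ sum to at least their value at $p$, which is $0.27458$. The subtracted term is at most $0.27$. So $C_K\ge0$ on $[p,1]$.

For $t\le p$, we have $C_P=0.115t^2$ and

$$C_K=-0.04t^2-0.162t^3+0.432t^4-0.075z^2.$$

In this range $z^2\le t^2/2$, so

$$C_P+C_K\ge t^2(0.0375-0.162t+0.432t^2).$$

The second bound in (6) gives

$$C_K+C_N=0.075t^2-0.072t^3+0.54t^4-0.575z^2\ge t^2(0.06-0.214t+0.199t^2).$$

Both quadratics have negative discriminants. Every term of (5) is therefore non-negative. □

The node weights can have either sign, so we need a rounding that preserves marginals exactly. The constant in the following result was established by a computer-assisted proof in [15]; see also [16, Section 3].

**Proposition 5 ([15, Section 5]).** *Let $\mathbf z_0$ and $(\mathbf z_v)_{v\in U}$ be unit vectors with $(\mathbf z_0\pm\mathbf z_u)\cdot(\mathbf z_0\pm\mathbf z_v)\ge0$ for all $u,v$ and all choices of signs. One can sample in polynomial time a set $T$ such that*

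$$\Pr[v\in T]=\frac{1+\mathbf z_0\cdot\mathbf z_v}2,\qquad\Pr\big[|T\cap\{u,v\}|=1\big]\ge0.85\cdot\frac{1-\mathbf z_u\cdot\mathbf z_v}2\quad(u\ne v).$$

**Algorithm 1.** CutSelect$(f,\epsilon)$

1. Draw $s=\lceil16n^4/\epsilon^2\rceil$ independent pairs $(t,Z_t)$, with $t$ uniform in $[q,p]$. Query every set that differs from a sampled set in at most two nodes.
2. Let $\hat\ell_v$ and $\hat w_{uv}$ be the sample means of $0.54\,\Delta_vf(Z_t)$ and $-0.54(t-q)\Delta_{uv}f(Z_t)$.
3. Over vectors as in Proposition 5, maximize
$$\sum_v\hat\ell_v\,\frac{1+\mathbf z_0\cdot\mathbf z_v}2+0.85\sum_{\{u,v\}}\hat w_{uv}\,\frac{1-\mathbf z_u\cdot\mathbf z_v}2.$$
4. Round the solution to a set $T$ by Proposition 5.
5. Return a set $S$ containing each node of $T$ with probability $p$ and each other node with probability $q$, independently.

**Theorem 1.** *Algorithm 1 is non-adaptive and runs in time polynomial in $n$ and $1/\epsilon$. If $f$ has order 3, then*

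$$\mathbb Ef(S)\ge\mathrm{OPT}-(0.23+\epsilon)\,\Gamma.$$

*Proof.* Let $\mathcal E=\sum|\hat\ell_v-\ell_v|+\sum|\hat w_{uv}-w_{uv}|$. The samples in line 2 are unbiased, and their absolute values are at most $\Gamma$ by Proposition 1. Hence $\mathbb E\mathcal E\le n^2\Gamma/\sqrt s\le\epsilon\Gamma/4$.

Every $\hat w_{uv}$ is non-negative, and $X^*$ gives a feasible solution of the semidefinite program in line 3. Conditioned on the samples, Proposition 5 therefore yields

$$\mathbb E[\hat\ell(T)+\hat w(T)]\ge\hat\ell(X^*)+0.85\,\hat w(X^*).$$

Apply Proposition 3 to $T$ and Proposition 4 to $X^*$. This gives

$$\mathbb Ef(S)\ge0.54\,\mathrm{OPT}+0.23\big(f(\emptyset)+f(U)\big)-2\,\mathbb E\mathcal E\ge\mathrm{OPT}-(0.23+\epsilon/2)\Gamma.$$

All coefficients of the program are bounded by $\Gamma$, so the remaining $\epsilon\Gamma/2$ covers the numerical error of solving it in polynomial time. □

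Pruning retains all optimal seed sets [1, Theorem 2], and the endpoint condition says that $\Gamma\le2\,\mathrm{OPT}$. We obtain the following.

**Corollary 1.** *If $\phi$ has order 3 and $\phi(A^*)+\phi(B^*)\ge0$, then iterative pruning followed by Algorithm 1 is a $(0.54-2\epsilon)$-approximation for profit maximization.*

### 4.2 An Algorithm for Order $k$

Let $k\ge3$. We start from one of the modular upper bounds used in [1],

$$m(X)=f(U)-\sum_{v\notin X}\Delta_vf(U),$$

which is determined by $n+1$ queries. Let $r=m-f$ be its slack, let $R$ be the multilinear extension of $r$, and let $M=r(\emptyset)$.

**Proposition 6.** *If $f$ has order $k\ge3$, then $(-1)^{|I|}\Delta_Ir\ge0$ for $0\le|I|\le k$, and $0\le r\le M\le2\Gamma$.*

*Proof.* By submodularity, $\Delta_vr(X)=\Delta_vf(U)-\Delta_vf(X)\le0$. Since $r(U)=0$, we have $0\le r\le M$. For $|I|\ge2$, we have $\Delta_Ir=-\Delta_If$.

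The function $g(s)=R((1-s)\mathbf 1)$ satisfies $g(0)=g'(0)=0$, and $g''$ is non-decreasing. Thus $g(s)=s^2\int_0^1(1-u)g''(su)\,du\le s^2M$. Consequently

$$\mathrm{OPT}\ge F(\tfrac12\mathbf 1)=\tfrac12\big(f(\emptyset)+M+f(U)\big)-g(\tfrac12)\ge\tfrac12\big(f(\emptyset)+f(U)\big)+\tfrac14M,$$

which gives $M\le2\Gamma$. □

We also need a polynomial approximation. We use the following fact [20, Theorem 4.1]: if $B\ge\ln(1/\xi)\ge1$, then $e^{-z}$ can be approximated within $\xi$ on $[0,B]$ by a polynomial of degree $O(\sqrt{B\ln(1/\xi)})$.

**Proposition 7.** *There is a constant $C_0$ such that, for all large $d$, some polynomial $\pi$ of degree at most $d$ satisfies*

$$|\pi(y)-(1-y)_+^d|\le d^{-7}\qquad\text{for }0\le y\le d/(C_0\ln d).$$

*Proof.* Put $z=dy$ and $g(z)=e^z(1-z/d)^d$. Since $|\zeta+\ln(1-\zeta)|\le|\zeta|^2$ for complex $|\zeta|\le1/2$, we have $|g|\le e$ on the disc $|z|\le\sqrt d$. The $j$th Taylor coefficient of $g$ is therefore at most $e\,d^{-j/2}$ in absolute value.

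Let $g_*$ be the Taylor polynomial of degree 15. For $0\le z\le\sqrt d/2$,

$$|(1-y)_+^d-e^{-z}g_*(z)|\le2e\cdot z^{16}e^{-z}d^{-8}=O(d^{-8}).$$

On $[0,d^2]$ we have $|g_*|\le d^{24}$. Hence both terms on the left are $O(d^{-8})$ for $\sqrt d/2\le z\le d^2$.

Now replace $e^{-z}$ by a polynomial that is within $d^{-32}$ of it on $[0,d^2/(C_0\ln d)]$. Its degree is $O(d/\sqrt{C_0})$, which is at most $d-15$ for a suitable $C_0$. □

Fix $X$. For $s,a\ge0$, define

$$H(s,a)=R\big(\mathbf 1-e^{-s\mathbf 1-a\mathbf 1_X}\big),\qquad H_{ij}=(-\partial_s)^i(-\partial_a)^jH,$$

where the exponential acts coordinatewise. Then $0\le H\le M$, and $H(s,\infty)=\mathbb E\,r(X\cup Z_{1-e^{-s}})$.

In the variables $z_v=1-x_v$, the operators $-\partial_s$ and $-\partial_a$ are the sums of $z_v\partial/\partial z_v$ over $U$ and over $X$, respectively. Each summand is idempotent on multilinear polynomials. Thus $H_{ij}$ is a sum, over the tuples in $U^i\times X^j$, of the terms

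$$\Big(\prod_{v\in I}z_v\Big)(-1)^{|I|}\,\partial_IR(\mathbf 1-z),\tag{7}$$

where $I$ is the set of entries of the tuple. By Proposition 6,

$$0\le H_{ij}\le H_{i+j,0}\qquad(i+j\le k).\tag{8}$$

The next proposition shows that the derivatives at a single point determine a slightly perturbed value of every set.

**Proposition 8.** *Let $k$ be large and $d=\lfloor(k-1)/2\rfloor$. There are $t>0$, $\tau=O(\log^2k/k^2)$ and reals $\gamma_{ij}$, depending only on $k$, such that for every $f$ of order $k$ and every $X$,*

$$\Big|H(\tau,\infty)-\sum_{i,j=0}^d\gamma_{ij}H_{ij}(t,0)\Big|=O(M/k^2).$$

*Proof.* Set $t=96C_0(\ln d)/d$ and $\tau=6t(\ln k)/d<t$. We first move $s$ from $t$ to $\tau$, then $a$ from 0 to any value in $[0,3]$, and finally $a$ to infinity.

*Step 1.* Let

$$\psi(a)=\sum_{i=0}^d\frac{(t-\tau)^i}{i!}H_{i0}(t,a).$$

Applying (2) to $u\mapsto H(t-tu,a)$ at $u=1-\tau/t$ gives

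$$0\le H(\tau,a)-\psi(a)\le(1-\tau/t)^dM\le k^{-6}M.\tag{9}$$

Since $2d+1\le k$, inequality (8) shows that $(-1)^j\psi^{(j)}\ge0$ for $j\le d+1$. Also, (1) gives $H_{i0}(t,0)\le i!\,t^{-i}M$ for $i\le2d$. Using (8) again,

$$\frac{|\psi^{(d)}(0)|}{d!}\le\frac M{t^d}\sum_{i=0}^d\binom{i+d}d=\frac M{t^d}\binom{2d+1}d\le(4/t)^dM.\tag{10}$$

*Step 2.* We use Williamson's representation of multiply monotone functions [19], which is immediate here. The function $\psi$ is a finite combination of exponentials $e^{-ja}$ with $j\ge0$. Repeated integration by parts gives

$$\psi(a)=\psi(\infty)+\int_0^\infty\frac{(x-a)_+^d}{d!}\,|\psi^{(d+1)}(x)|\,dx.$$

Substitute $u=1/x$ and place the mass $\psi(\infty)$ at $u=0$. We obtain a non-negative measure $\nu$ on $[0,\infty)$ such that

$$\psi(a)=\int(1-au)_+^d\,d\nu(u),\qquad\int u^j\,d\nu=\frac{(d-j)!}{d!}(-1)^j\psi^{(j)}(0)\quad(0\le j\le d).\tag{11}$$

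Its total mass is $\psi(0)\le M$, and its $d$th moment is at most $(4/t)^dM$ by (10).

Fix $a\in[0,3]$ and take $\pi$ from Proposition 7. For $u\le32/t$, the value $\pi(au)$ is within $d^{-7}$ of $(1-au)_+^d$. In particular, $|\pi(au)|\le2$ on this interval. For $u>32/t$, the extremal growth property of the Chebyshev polynomial $T_d$ gives

$$|\pi(au)|\le2\,T_d(ut/16-1)\le2(ut/8)^d.$$

It follows that

$$\Big|\psi(a)-\int\pi(au)\,d\nu\Big|\le d^{-7}M+3\int(ut/8)^d\,d\nu\le(d^{-7}+3\cdot2^{-d})M.$$

By (11), the integral of $\pi(au)$ is a linear combination of the $H_{ij}(t,0)$ with $i,j\le d$. Its coefficients depend only on $k$ and $a$. By (9), it is within $O(k^{-6}M)$ of $H(\tau,a)$.

*Step 3.* The function $\chi(v)=H(\tau,\ln(1/v))$ is a polynomial. By Proposition 6, its derivatives of orders $0,\dots,k$ are non-negative on $[0,1]$. It satisfies $\chi(1)\le M$ and $\chi(0)=H(\tau,\infty)$.

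Let $b=\lceil\ln k\rceil$, and interpolate $\chi$ at the points $v_j=(b+j)/(20b)$ for $1\le j\le b$. They lie in $[1/20,1/10]$, so $\ln(1/v_j)\le3$. By the Lagrange remainder formula and (1), the interpolation error at 0 is at most

$$(10/9)^b\,10^{-b}M\le k^{-2}M.$$

The absolute values of the interpolation weights at 0 sum to at most

$$\sum_{j=1}^b\frac{(2b)^{b-1}}{(j-1)!\,(b-j)!}=\frac{(4b)^{b-1}}{(b-1)!}\le e^{4b}=O(k^4).$$

Replacing each $\chi(v_j)$ by its approximation from Step 2 completes the proof. □

**Algorithm 2.** ExtrapolateSelect$(f,k)$

1. Take $t,\tau$ from Proposition 8, and put $\theta=1-e^{-t}$ and $\delta=1-e^{-\tau}$.
2. Draw $s=C_kn^{4k}$ independent copies of $Z_\theta$, for a sufficiently large constant $C_k$. Query every set that differs from $U$ or from a sampled set in fewer than $k$ nodes.
3. For each $|I|<k$, estimate $\partial_IR(\theta\mathbf 1)$ by the sample mean of $\Delta_Ir(Z_\theta)$.
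4. For each $X$, insert these estimates in (7) to obtain $\hat H_{ij}$, and put $\hat\Phi(X)=\mathbb E\,m(X\cup Z_\delta)-\sum\gamma_{ij}\hat H_{ij}$.
5. Find a maximizer $\hat X$ of $\hat\Phi$. Return $S=\hat X\cup Z_\delta$, with a fresh $Z_\delta$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every fixed $k\ge3$, a non-adaptive algorithm with $n^{O(k)}$ queries guarantees, on every function of order $k$,*

$$\mathbb Ef(S)\ge\mathrm{OPT}-C\,\frac{\ln^2k}{k^2}\,\Gamma.$$

*Proof.* For bounded $k$, returning $\emptyset$ suffices if $C$ is large. Otherwise we use Algorithm 2. Let $\Phi(X)=\mathbb Ef(X\cup Z_\delta)$.

Each estimate in line 3 has expected absolute error at most $2^kM/\sqrt s$. There are $O(n^k)$ estimates. For every $X$, each enters $\hat\Phi(X)$ with a coefficient of size $O_k(n^k)$. The expected maximum sampling error over all $X$ is thus $O_k(n^{2k}M/\sqrt s)$, which is at most $M/k^2$ for a suitable $C_k$.

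Propositions 6 and 8 now give $\mathbb E\max_X|\hat\Phi(X)-\Phi(X)|=O(\Gamma/k^2)$. Therefore

$$\mathbb Ef(S)\ge\Phi(X^*)-O(\Gamma/k^2)\ge\mathrm{OPT}-\tau\Gamma-O(\Gamma/k^2),$$

where the last step uses Proposition 1 and $\delta\le\tau$. □

### 4.3 Generality and Time Complexity

The two theorems apply to any diffusion model whose benefit function has the stated order. By [6], this includes the influence spread of every general threshold model with AD-$k$ local functions.

Algorithm 2 examines all sets. Cut functions have every order, so its guarantee for large $k$ cannot be obtained in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [21]. At a larger loss, however, we can reduce in polynomial time to explicit coverage instances, which are the instances produced by reverse influence sampling.

**Proposition 9.** *Suppose a polynomial-time algorithm guarantees $\mathrm{OPT}-\kappa\Gamma$, with $\kappa\le1$, for explicitly given sums of a weighted coverage function and a modular function. Then, for fixed $k\ge3$, a polynomial-time non-adaptive algorithm guarantees $\mathrm{OPT}-(\kappa+O(\log k/k))\Gamma$ at order $k$.*

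*Proof.* Let $\delta=(\ln k)/(k-1)$ and

$$g(X)=\mathbb E\,m(X\cup Z_\delta)-\sum_{2\le|I|<k,\ I\cap X=\emptyset}(1-\delta)^{|I|}\,|\Delta_If(U)|.$$

Up to an additive constant, $g$ has the required form, and $O(n^{k-1})$ fixed queries determine it. Apply (2), with $d=k-1$, to $s\mapsto\mathbb E\,r(X\cup Z_{1-s})$ at $s=1-\delta$. This gives

$$|g(X)-\mathbb Ef(X\cup Z_\delta)|\le M/k.$$

By Propositions 1 and 6, the maximum and the endpoint values of $g$ are at least those of $f$ less $O(\delta\Gamma)$. Also, $\max g\le\mathrm{OPT}+M/k$. The endpoint gap of $g$ is therefore at most $(1+O(\delta))\Gamma$. Run the given algorithm on $g$ and add $Z_\delta$ to its output. □

## 5 Analysis of Lower Bounds

As in [3], we split $U$ into a uniformly random ordered pair $(A,B)$ of equal halves and set

$$f(X)=h(x,y),\qquad x=\frac{|X\cap A|}{|A|},\quad y=\frac{|X\cap B|}{|B|}.$$

Our functions $h$ have Lipschitz derivatives of order $k-1$. Differences of $f$ are integrals of partial derivatives of $h$. Hence $f$ has order $k$ if, for $2\le j\le k$, the partial derivatives of order $j$ have sign $(-1)^{j+1}$ almost everywhere. Adding a large uniform cost per node makes $f$ monotone, so these functions have the form of a benefit less a seed cost.

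For a fixed set $X$ and $\sigma>0$, Hoeffding's inequality for sampling without replacement gives

$$\Pr[\,|x-y|>\sigma\,]\le2e^{-\Omega(\sigma^2n)}.\tag{12}$$

### 5.1 Non-Adaptive Algorithms

In our construction the algorithm may learn the two halves, but it cannot learn which is more profitable. We need two functions that agree near 0 and differ at 1.

**Proposition 10.** *Let $6\le L\le2\ln k$ and $\sigma=L/(576k)$. There are functions $g_1,g_2$ on $[0,1]$, each a non-negative combination of functions $(1-ux)_+^k$ with $u\ge0$, such that*

$$g_1=g_2\ \text{on }[0,2\sigma],\qquad g_1(0)\le1,\qquad g_1(1)\le e^{-2L},\qquad g_2\ge e^{-L/4}.$$

*Proof.* Let $\underline u=2L/k<1$ and $\bar u=1/(2\sigma)$, so that $\zeta=\sqrt{\underline u/\bar u}=L/(12k)$. Let $u_0,\dots,u_k$ be the extremal points of the Chebyshev polynomial of degree $k$ rescaled to $[\underline u,\bar u]$. Let $\omega_j$ be the Lagrange weights for extrapolating from these points to 0. Their signs alternate, so

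$$W:=\sum_j|\omega_j|=T_k\Big(\frac{1+\zeta^2}{1-\zeta^2}\Big)\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^k\le e^{3k\zeta}=e^{L/4}.$$

Extrapolation is exact in degree $k$, so $\sum_j\omega_j(1-u_jx)^k=1$ for every $x$. Define

$$g_1(x)=\frac1W\sum_{\omega_j>0}\omega_j(1-u_jx)_+^k,\qquad g_2(x)=\frac1W\Big(1+\sum_{\omega_j<0}|\omega_j|(1-u_jx)_+^k\Big).$$

For $x\le2\sigma$ no truncation occurs, so the two functions agree. Finally, $g_1(0)\le1$, $g_1(1)\le(1-\underline u)^k\le e^{-2L}$ and $g_2\ge1/W$. □

**Theorem 3.** *If $1+\lambda\le k^2/500$, then*

$$\rho_k^{\rm na}(\lambda)\le1-\frac{1+\lambda}{40000\,k^2}\,\ln^2\frac{k^2}{1+\lambda}.$$

*Proof.* Put $L=\ln(k^2/(1+\lambda))\ge6$, and take $\sigma,g_1,g_2$ from Proposition 10. Let $\mu(x)=(1-x/\sigma)_+^k$, and define

$$h(x,y)=x+y-(2+\lambda)xy+2g_1(0)-g_1(x)\mu(y)-\mu(x)g_2(y).$$

The $j$th derivatives of $g_1,g_2,\mu$ have sign $(-1)^j$ for $j\le k$, so $f$ has order $k$.

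Let $J=1+2g_1(0)\le3$. Then $h\le J$ and $h(1,0)=J-g_1(1)$, so

$$\max\{1,\ J-e^{-2L}\}\le\mathrm{OPT}\le3.$$

Since $h(0,0)=0$ and $h(1,1)\ge-\lambda$, the deficit is at most $\lambda$.

*The queries do not distinguish the halves.* Suppose $|x-y|\le\sigma$. If $\mu(x)$ or $\mu(y)$ is nonzero, then $x,y\le2\sigma$, where $g_1=g_2$. Thus $h(x,y)=h(y,x)$.

Fix the random bits of a non-adaptive algorithm that makes polynomially many queries. By (12), with probability $1-o(1)$ all its queries satisfy $|x-y|\le\sigma$. This event is invariant under exchanging $A$ and $B$. When it occurs, the answers and hence the output are the same for $(A,B)$ and $(B,A)$. Averaged over these two instances, the output has value

$$\bar h(x,y)=\tfrac12\big(h(x,y)+h(y,x)\big)$$

for some $x\ge y$.

*Every output loses on average.* The expression $x+y-(2+\lambda)xy$ is linear in $x\in[y,1]$. Checking the two ends shows that it is at most $\max\{1/2,\ 1-(1+\lambda)y\}$. Therefore

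$$J-\bar h(x,y)\ge\min\{\tfrac12,\ (1+\lambda)y\}+\tfrac12e^{-L/4}\mu(y).$$

Let $y_0=\sigma L/(8k)$ and $\epsilon=(1+\lambda)y_0=L^2e^{-L}/4608$. If $y\ge y_0$, the first term is at least $\epsilon$. If $y<y_0$, then $\mu(y)\ge(1-L/(8k))^k\ge e^{-L/4}$, and the second term is at least $\frac12e^{-L/2}\ge\epsilon$.

Since $L\ge6$, we have $e^{-2L}\le\epsilon/2$. Hence $\bar h\le J-\epsilon\le\mathrm{OPT}-\epsilon/2$. The expected loss is at least $(1-o(1))\epsilon/2$, which exceeds $\epsilon\,\mathrm{OPT}/7$ for large $n$. The claim follows from $7\cdot4608<40000$. □

Theorems 2 and 3, with $\Gamma\le(2+\lambda)\mathrm{OPT}$, give matching bounds.

**Corollary 2.** *For all large $k$ and all $0\le\lambda\le k$,*

$$\rho_k^{\rm na}(\lambda)=1-\Theta\Big(\frac{(1+\lambda)\log^2k}{k^2}\Big),$$

*with absolute implied constants.*

### 5.2 Adaptive Algorithms

A second round of queries solves the preceding instances. Against adaptive algorithms we must hide the partition itself. For $k=2$, the following argument recovers the bound of [3].

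**Theorem 4.** *For every $k\ge2$, we have $\rho_k(0)\le1-1/(2^k-k)$. Moreover, $\rho_3(0)\le4/(3\sqrt3)<0.77$.*

*Proof.* Put $s=(x+y)/2$ and $z=|x-y|/2$, and note that $z\le1-s$. For $0<c\le1$ and small $\sigma>0$, let

$$h_0=1-(1-s)^k-cs,\qquad h=h_0+(z-\sigma)_+^k.$$

For $2\le j\le k$, every partial derivative of order $j$ of $h_0$ equals

$$(-1)^{j+1}\,2^{-j}\frac{k!}{(k-j)!}(1-s)^{k-j}.$$

The corresponding derivative of $(z-\sigma)_+^k$ is no larger in absolute value, because $z\le1-s$. So $f$ has order $k$. Also, $f(\emptyset)=0$ and $f(U)=1-c\ge0$.

Fix the random bits of an algorithm and run it on $h_0$, which does not depend on the partition. By (12), with probability $1-o(1)$ its queries and its output all satisfy $z\le\sigma$. In that case it behaves identically on $h$. Its expected value is therefore at most $\max h_0+o(1)$. On the other hand, $h(1,0)\to1-c/2$ as $\sigma\to0$.

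For $c=k2^{1-k}$, the maximum of $h_0$ is at $s=1/2$ and equals $1-(k+1)2^{-k}$. This gives the first bound. For $k=3$ and $c=1$, the maximum is $2/(3\sqrt3)$, which gives the second. □

## 6 Conclusion

We have studied how higher-order diminishing returns affect profit maximization with value queries. One order beyond submodularity gives a polynomial-time improvement on double greedy. Further orders drive the query loss to zero and compensate for a violated endpoint condition, at a rate that we have determined up to a constant factor for one round of queries.

Two gaps remain. At order 3, the best query ratio under the endpoint condition lies between $0.54$ and $0.77$, and we do not claim that either constant is tight. For adaptive algorithms at order $k$, the loss lies between $\Omega(2^{-k})$ and $O(\log^2k/k^2)$.
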